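# Minimax rates for prediction with missing values under MAR and MNAR mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor for incomplete records has to cope with up to $2^d$ missing patterns. Pattern-by-pattern risk bounds pay for each frequent pattern separately, even when values are missing at random (MAR). We first prove a general reduction: learning to predict from incomplete records costs no more than learning from complete ones, plus the regret of an imputer that is itself trained on complete ones. Neither identifiability nor positivity is needed. For Gaussian covariates with $t$ missing entries on average, the extra cost is $d(1+t)/n$ up to logarithms. This holds for any regression model, any unknown MAR mechanism and any known non-ignorable (MNAR) mechanism, and it is minimax optimal. We then separate MAR from MNAR. If the covariance is well conditioned and each pair of variables is observed with constant probability, the asymptotic minimax risk under unknown MAR mechanisms has the complete-data order $d/n$. A single, fully known MNAR mechanism can force $d^2/n$.

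## 1 Introduction

In surveys and medical registers, whether a quantity is recorded often depends on the data. Rubin (1976) calls values missing completely at random (MCAR) if the missing pattern is independent of the data, missing at random (MAR) if its probability depends only on the entries it reveals, and missing not at random (MNAR) otherwise.

In *prediction*, test inputs are incomplete too, so the Bayes predictor consists of one function per pattern. For linear models, Ayme, Boyer, Dieuleveut and Scornet (2022) fit one regression per frequent pattern. They bound the excess risk by $\sum_m p_m\wedge (d/n)$ up to logarithms, where $p_m$ is the probability of pattern $m$. They also prove a lower bound that matches up to a factor $d$ and persists under MAR. They conclude that MAR brings no benefit for prediction, and ask which assumptions would remove the exponential dependence on $d$.

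The covariates in that lower bound are not jointly Gaussian. It therefore leaves open the rate in the Gaussian selection models that motivate their analysis. We answer this question.

**Related work.** Le Morvan et al. (2020a,b) compute the Gaussian Bayes predictor under MAR and Gaussian self-masking. Le Morvan et al. (2021) prove the consistency of impute-then-regress rules. Ma, Wang and Samworth (2025) obtain rates for arbitrary mechanisms when the patterns can be grouped into cells that share a regression function.

For parameter estimation, sharp rates are available under MCAR (Lounici, 2014; Risebrow and Berrett, 2026), but the pairwise moments used there are generally biased under MAR. Chérief-Abdellatif and Näf (2026) study posterior contraction under MAR. Diakonikolas et al. (2025) and Caramanis et al. (2026) prove strong lower bounds under unknown MNAR masking.

Density estimation (Yang and Barron, 1999) suggests the benchmark $d^2/n$, from the number of Gaussian parameters. Our results determine when this count can be beaten.

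Several classical ideas enter the proofs. Our predictor combines sequential imputation (Kong, Liu and Wong, 1994) with the progressive mixture rule (Catoni, 2004; Audibert, 2009). We also use the missing information principle of Orchard and Woodbury (1972). Kenward and Molenberghs (1998) stressed that the Fisher information under MAR differs from its MCAR expression, and we bound this difference in high dimension.

**Contributions.** Section 3 gives the reduction to complete data, which is valid for every distribution. Section 4.1 derives the bound $d(1+t)/n$ for Gaussian covariates under MAR and MNAR mechanisms, and Section 4.3 shows that it is sharp. Section 4.4 proves that the MAR and MCAR informations nearly agree outside $O(t)$ directions. This gives the asymptotic rate $d/n$ under MAR, and the separation from MNAR. Our results are statistical, and we make no claim about running time. All proofs are in the appendices.

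**Notations.** The symbols $\lesssim$, $c$ and $C$ involve universal constants, unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a pattern $m$, $|m|$ is its number of missing entries. $T_B$ is clipping to $[-B,B]$, and $\varphi_\theta$ is the Gaussian density with parameters $\theta=(\mu,\Sigma)$.

## 2 Selection models and their Bayes predictor

### 2.1 Setting

Let $(X,M,Y)\in\mathbb R^d\times\{0,1\}^d\times\mathbb R$ with $\mathbb EY^2<\infty$, where $M_j=1$ means that $X_j$ is missing. Put $Z=(X_{\mathrm{obs}(M)},M)$. The training records are i.i.d. copies of $(Z,Y)$. The Bayes predictor and the excess risk are
$$f^\star(Z)=\mathbb E[Y\mid Z],\qquad \mathcal E(f)=\mathbb E\big(f(Z)-f^\star(Z)\big)^2 .$$
Let $p$ be the law of $M$, let $t=\mathbb E|M|$, and let $\mathrm{Ent}(p)=\sum_mp_m\log(1/p_m)$. By subadditivity and concavity of the entropy, $\mathrm{Ent}(p)\le t\log(ed/t)$.

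### 2.2 Data scenarios

**Assumption 1 (Gaussian covariates).** $X\sim\mathcal N(\mu,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\max_j\mu_j^2\le\kappa$. Moreover, $Y$ and $M$ are independent given $X$.

**Assumption 2 (Selection model).** For all $m$ and $x$,
$$\mathbb P(M=m\mid X=x)=a_m(x_{\mathrm{obs}(m)})\,g_m(x).$$
The functions $a_m\ge0$ are arbitrary and unknown. The family $g=(g_m)_m$ of $[0,1]$-valued functions belongs to a known finite set $\mathcal G$.

Only measurability is required of $a$ and $g$. The choice $\mathcal G=\{1\}$ gives all MAR mechanisms. Any known MNAR mechanism also corresponds to $|\mathcal G|=1$. Some variables may never be observed, so $(\mu,\Sigma)$ need not be identifiable.

**Assumption 3 (Linear model).** $Y=\beta_0+\beta^\top X+\epsilon$, where $\epsilon$ is a centered Gaussian independent of $(X,M)$.

### 2.3 Bayes predictor

Under Assumptions 1 and 2, the factor $a_m$ cancels from the law of the missing entries given $Z=z$. This law is
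$$\nu_{\theta,g}(dx_{\mathrm{mis}}\mid z)\ \propto\ g_m(x)\,\varphi_\theta(x)\,dx_{\mathrm{mis}}. \tag{1}$$
Where the normalizing constant vanishes, we define it arbitrarily. With $h^\star(X)=\mathbb E[Y\mid X]$, we get
$$f^\star(z)=\int h^\star(x)\,\nu_{\theta,g}(dx_{\mathrm{mis}}\mid z).$$
For general $g$, this function is nonlinear even under Assumption 3. We always compete with $f^\star$ itself.

## 3 A distribution-free reduction to complete data

None of Assumptions 1–3 is used in this section. Let $O$ stand either for $Z$ or for $(Z,Y)$, and let $\bar O=(O,X_{\mathrm{mis}(M)})$ be the completed record. A *complete-data scheme* has two parts:

- an *imputer* $q$, which is a sequence of Markov kernels $q_i(\cdot\mid O_i,\bar O_1,\dots,\bar O_{i-1})$ proposing the missing entries of record $i$;
- a *learner* $\mathcal A$, which maps $\bar O_1,\dots,\bar O_n$ to a function of $Z$ with values in $[-B,B]$.

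The *imputation regret* is
$$\mathfrak K_n(q)=\sum_{i=1}^n\mathbb E\,\mathrm{KL}\Big(\mathbb P(X_{i,\mathrm{mis}}\in\cdot\mid O_i)\ \Big\|\ q_i(\cdot\mid O_i,\bar O_1,\dots,\bar O_{i-1})\Big).$$
In this definition the imputer is given the *true* missing entries of all earlier records. The following predictor matches such a scheme without seeing any missing entry.

Take a finite family of schemes $(q^\gamma,\mathcal A^\gamma)_{\gamma\in\Gamma}$ and $2n$ incomplete records.

1. Draw $\gamma$ uniformly. Complete records $1,\dots,n$ in order by sampling from $q^\gamma$, feeding it its own earlier imputations. Apply $\mathcal A^\gamma$ to the result. Let $\pi$ be the law of this random predictor, given the first $n$ records.
2. Reweight $\pi$ using the other $n$ records, and average:
$$\pi_k(df)\propto\exp\Big(-\frac1{8B^2}\sum_{i=n+1}^{n+k}(f(Z_i)-T_BY_i)^2\Big)\pi(df),\qquad \hat f=\frac1n\sum_{k=0}^{n-1}\int f\,\pi_k(df). \tag{2}$$

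**Theorem 3.1.** *For every distribution of $(X,M,Y)$,*
$$\mathbb E\,\mathcal E(\hat f)\le\min_{\gamma\in\Gamma}\Big\{\mathbb E\,\mathcal E\big(\mathcal A^\gamma(\bar O_1,\dots,\bar O_n)\big)+8B^2\,\frac{\mathfrak K_n(q^\gamma)+\log|\Gamma|}{n}\Big\}+4B\,\mathbb E(|Y|-B)_+ .$$

Both the risk and the regret on the right are computed with complete training data. In particular, we never have to control how imputation errors propagate in step 1.

The classical theory offers an informal reading. In a regular parametric model, let $\lambda_j\in[0,1]$ be the fractions of missing information. The variance of the maximum likelihood estimator is inflated by the factors $1/(1-\lambda_j)$, which can be infinite. The regret of a plug-in imputer grows only like $\frac12(\sum_j\lambda_j)\log n$. A direction in which all information is lost thus costs the predictor about one parameter.

## 4 Main results: the price of missing values under MAR and MNAR

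### 4.1 A bound linear in the number of missing entries

Let $\mathcal H$ be a finite set of functions $\mathbb R^d\to[-B,B]$, typically a net of a regression model. Let $\hat\theta_N$ be the empirical mean and covariance of the first $N$ completed inputs if $N\ge C_0d$, where $C_0$ is a universal constant. Otherwise, or if that covariance is singular, let $\hat\theta_N=\theta_0:=(0,\kappa dI)$.

We use (2) with $O=Z$, $\Gamma=\mathcal G\times\mathcal H$ and
$$q_i^{g,h}=\nu_{\hat\theta_{i-1},g}(\cdot\mid Z_i),\qquad \mathcal A^{g,h}(z)=\int h\,d\nu_{\hat\theta_n,g}(\cdot\mid z).$$
Put $\tau=t$ if Assumption 2 holds with $g=1$, and $\tau=t+\mathrm{Ent}(p)$ otherwise.

**Theorem 4.1.** *Under Assumptions 1 and 2, for all $n\ge2$,*
$$\mathbb E\,\mathcal E(\hat f)\lesssim B^2\,\frac{d(1+\tau)\log(n\kappa)+\log|\mathcal G|}{n}+\Big[B^2\,\frac{\log|\mathcal H|}n+\min_{h\in\mathcal H}\mathbb E(h-h^\star)^2(X)+B\,\mathbb E(|Y|-B)_+\Big].$$

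The bracket is the usual aggregation bound for regression on complete data. The price of missing values is therefore additive, and it is the same for linear, sparse or nonparametric regression. The predictor does not use $a$, $p$ or $t$.

**Corollary 4.2.** *Under Assumptions 1–3 with $\mathbb EY^2\le R^2$, a suitable choice of $B$ and $\mathcal H$ gives*
$$\mathbb E\,\mathcal E(\hat f)\lesssim R^2\log n\ \frac{d(1+\tau)\log(n\kappa)+\log|\mathcal G|}{n}.$$

### 4.2 Examples

**Example 1: The Bernoulli model.** Suppose that the $M_j$ are i.i.d. Bernoulli$(\varepsilon)$. This restricts only the marginal law of $M$. For fixed $\varepsilon\in(0,1)$, the pattern-by-pattern bound is uninformative until $n$ is exponential in $d$. Corollary 4.2 gives $d(1+\varepsilon d)/n$ up to logarithms, for every MAR mechanism and every known MNAR mechanism with this marginal.

**Example 2: Unknown self-masking.** Suppose that, given $X$, the entries are masked independently with probabilities $s_j(X_j)$. Let the unknown $s_j$ belong to a known class of pseudo-dimension $v\ge1$. Gaussian, logistic and probit self-masking, and censoring at unknown thresholds, all have $v=O(1)$. Under Assumptions 1 and 3, taking a net for $\mathcal G$ gives (Appendix B.4)
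$$\mathbb E\,\mathcal E(\hat f)\lesssim R^2\log n\,\log(n\kappa)\ \frac{d\,\big((1+t)\log(ed)+v\big)}{n}. \tag{3}$$

### 4.3 Minimax aspects

**Definition 4.3.** Let $\mathcal P(t,\kappa,\mathcal G)$ be the set of distributions satisfying Assumptions 1–3 with $\mathbb EY^2\le2$ and $\mathbb E|M|\le t$. Its *regular* subclass $\mathcal P_\rho(t,\kappa,\mathcal G)$ is defined by two further conditions:

1. the covariance of $(X,Y)$ has its spectrum in $[1/\kappa,\kappa]$;
2. $\mathbb P(M_i=M_j=0)\ge\rho$ for all $i,j$.

We write $\mathfrak M_n(\mathcal P)=\inf_{\hat f}\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathcal E(\hat f)$ for the minimax risk with $n$ records.

**Theorem 4.4.** *There is a universal $\rho_0\in(0,1/2]$ such that the following holds for $d\ge128$ and $6\le t\le d$.*

1. *If $\kappa\ge t$, then $\mathfrak M_n(\mathcal P(t,\kappa,\{1\}))\gtrsim1\wedge (dt/n)$.*
2. *There is a single mechanism $g$ such that $\mathfrak M_n(\mathcal P_{\rho_0}(t,4,\{g\}))\gtrsim dt/n$ for all $n\ge dt^2$.*
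3. *For each integer $1\le D\le2^{\lfloor t\rfloor-2}$, there is a set $\mathcal G$ of cardinality $2^D$ such that $\mathfrak M_n(\mathcal P_{\rho_0}(t,4,\mathcal G))\gtrsim D/n$ for all $n\ge D$.*

Complete data already require $d/n$. Hence every term of Corollary 4.2 is necessary, up to logarithms. The lower bounds hold even when $\beta$ is known.

### 4.4 The complete-data rate under MAR

The first lower bound uses a large condition number and variables that are never observed together. The second shows that an MNAR mechanism needs neither. A MAR mechanism cannot do the same.

**Theorem 4.5.** *For all $d$, $\kappa\ge1$ and $\rho\in(0,1]$,*
$$\limsup_{n\to\infty}\ n\,\mathfrak M_n\big(\mathcal P_\rho(d,\kappa,\{1\})\big)\lesssim\frac{\kappa^8}{\rho^2}\,d .$$
*The bound is attained by plugging a constrained maximum likelihood estimator into the Bayes predictor.*

The condition involving $\rho$ is only marginal. Conditional observation probabilities may vanish, and there may be no complete record. The condition holds in the Bernoulli model with $\rho=(1-\varepsilon)^2$.

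The proof rests on a comparison of Fisher informations. Let $\bar\Sigma$ be the covariance of $(X,Y)$. For a symmetric matrix $H$, let $\mathcal I(H)$ be the information in one record $(Z,Y)$ for the perturbation $\bar\Sigma^{1/2}H\bar\Sigma^{1/2}$ of $\bar\Sigma$. Let $\mathcal I_{\mathrm{MCAR}}(H)$ be the same quantity when $M\sim p$ is drawn independently of the data.

**Proposition 4.6.** *Let $(X,Y)$ be a nondegenerate Gaussian vector. Let $M$ be MAR, and independent of $Y$ given $X$. Then the squared eigenvalues of the quadratic form $\mathcal I-\mathcal I_{\mathrm{MCAR}}$, relative to $\|\cdot\|_F^2$, sum to at most $2t$.*

Among the roughly $d^2/2$ directions, a MAR mechanism can therefore change the information by a constant in only $O(t)$.

For regular problems with $t=d$, $\kappa=4$ and $\rho=\rho_0$, we obtain three distinct regimes.

| Mechanism | Minimax risk as $n\to\infty$ |
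|---|---|
| Unknown, MAR | of order $d/n$ |
| Known, MNAR (worst case) | of order $d^2/n$, up to a factor $\log^2n$ |
| Unknown, MNAR | at least of order $2^d/n$ |

## 5 Conclusion

With Gaussian covariates, the number of missing patterns does not determine the difficulty of prediction. The unknown law of the covariates costs about $d$ parameters per missing entry, and the ignorable part of the mechanism need not be learned. Only the non-ignorable part can cause a curse of dimensionality. In regular problems, MAR is more valuable than exact knowledge of an MNAR mechanism.

Theorem 4.1 holds for every sample size, whereas Theorem 4.5 is asymptotic. The remainder in its proof is uniform over mechanisms, but our bound on that remainder is not polynomial in $d$. Whether the rate $d/n$ is reached at polynomial sample sizes remains open.

## A Proof of Theorem 3.1

We regard $\pi$ as a law on pairs consisting of an index in $\Gamma$ and a completion of the first $n$ records. Each pair determines a predictor $f$.

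**Step 1: The true completion as a comparison measure.** Fix $\gamma$ and let
$$\pi^\star=\delta_\gamma\otimes\bigotimes_{i\le n}\mathbb P(X_{i,\mathrm{mis}}\in\cdot\mid O_i).$$
This measure depends only on $O_1,\dots,O_n$. If the completion is drawn from $\pi^\star$, the completed sample has exactly the law of $(\bar O_1,\dots,\bar O_n)$. This fact and the chain rule for relative entropy give
$$\mathbb E\int\mathcal E(f)\,d\pi^\star=\mathbb E\,\mathcal E(\mathcal A^\gamma(\bar O_1,\dots,\bar O_n)),\qquad \mathbb E\,\mathrm{KL}(\pi^\star\|\pi)=\log|\Gamma|+\mathfrak K_n(q^\gamma). \tag{4}$$

**Step 2: Aggregation.** Put $\eta=1/(8B^2)$, $\ell_k(f)=(f(Z_{n+k})-T_BY_{n+k})^2$ and $f_k=\int f\,d\pi_k$. For $|y|\le B$, the map $x\mapsto e^{-\eta(x-y)^2}$ is concave on $[-B,B]$. Hence
$$\ell_k(f_{k-1})\le-\eta^{-1}\log\int e^{-\eta\ell_k}d\pi_{k-1}.$$
These terms telescope. By the Gibbs variational inequality,
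$$\sum_{k=1}^n\ell_k(f_{k-1})\le-\frac1\eta\log\int e^{-\eta\sum_k\ell_k}d\pi\le\int\sum_{k=1}^n\ell_k\,d\pi^\star+\frac{\mathrm{KL}(\pi^\star\|\pi)}\eta .$$
Let $\mathcal R_B(f)=\mathbb E(f(Z)-T_BY)^2$. Record $n+k$ is independent of $f_{k-1}$ and $\pi^\star$. Taking expectations and using the convexity of $\mathcal R_B$,
$$\mathbb E\,\mathcal R_B(\hat f)\le\mathbb E\int\mathcal R_B\,d\pi^\star+\frac{8B^2}n\,\mathbb E\,\mathrm{KL}(\pi^\star\|\pi).$$

**Step 3: Clipping.** Up to a constant that does not depend on $f$, the difference $\mathcal E(f)-\mathcal R_B(f)$ equals $-2\mathbb E[f(Z)(Y-T_BY)]$. For $|f|\le B$, this has modulus at most $2B\,\mathbb E(|Y|-B)_+$. We apply this on both sides and use (4). ∎

## B Proofs for Sections 4.1 and 4.2

### B.1 Key lemma on the imputation error

Let $\theta$ and $g$ be the true parameters, and set
$$\Delta(\theta')=\mathbb E\,\mathrm{KL}\big(\nu_{\theta,g}(\cdot\mid Z)\,\|\,\nu_{\theta',g}(\cdot\mid Z)\big).$$

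**Lemma B.1.** *If $\hat\theta_N$ is computed from $N\ge C_0d$ independent copies of $X$, then $\mathbb E\,\Delta(\hat\theta_N)\lesssim d(1+\tau)/N$.*

The conditional law (1) can be very irregular. We therefore use concentration in the training sample, which is Gaussian whatever the mechanism. We rely on two standard facts.

- An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\log\mathbb Ee^{F}\le\mathbb EF+L^2/2$ (Boucheron et al., 2013, Theorem 5.5).
- The singular values of a standard Gaussian $k\times d$ matrix, $k\ge d$, are within $\sqrt d+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

*Proof.* **Step 1: Whitening.** Let $\xi=\Sigma^{-1/2}(X-\mu)$. Let $Q_m$ be the orthogonal projector onto $\Sigma^{-1/2}\mathrm{span}\{e_j:m_j=1\}$, which has rank $|m|$. Put $y=Q_M\xi$ and $v=\xi-y$. Then $v$ is a function of $Z$, and given $Z$ the vector $y$ parametrizes the missing entries.

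Let $G\in\mathbb R^{N\times d}$ be the whitened training sample, which is independent of $(X,M)$. Let $b$ and $S$ be its empirical mean and covariance, both normalized by $N$, and let $A=S^{-1}$. By (1), the density of $\nu_{\hat\theta_N,g}$ with respect to $\nu_{\theta,g}$ is proportional to $e^u$, where
$$u=-y^\top(A-I)(v+y/2)+y^\top Ab .$$
The divergence given $(Z,G)$ is therefore
$$K(u):=\log\mathbb E[e^u\mid Z,G]-\mathbb E[u\mid Z,G].$$
By Jensen's inequality, $K$ is nonnegative for any argument.

**Step 2: Truncation.** The function $r(G)=|b|\vee\|S^{1/2}-I\|_{\mathrm{op}}$ is $N^{-1/2}$-Lipschitz for the Frobenius norm. Fix a small universal $r_0$. If $C_0$ is large enough, then $\mathbb P(r>r_0)\lesssim e^{-cN}$. Define
$$\chi=(2-r/r_0)_+\wedge1,\qquad\tilde u=\chi u,\qquad\Lambda=|y|(1+|\xi|).$$
On $\{r<3r_0\}$, the maps $G\mapsto b$ and $G\mapsto A$ (the latter in operator norm) have derivatives bounded by $C/\sqrt N$. Since $|v+y/2|\le|\xi|$, on this set we have $|u|\le Cr_0\Lambda$ and $\|\nabla_Gu\|_F\le C\Lambda/\sqrt N$.

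It follows that $\tilde u$ is globally $C\Lambda/\sqrt N$-Lipschitz in $G$. We choose $r_0$ so that also $|\tilde u|\le\Lambda/32$.

**Step 3: Averaging over the sample.** The law of $G$ and the function $\chi$ are invariant under $G\mapsto GU$ for orthogonal $U$. Hence $\mathbb E[\chi Ab]=0$ and $\mathbb E[\chi(A-I)]=\alpha I$ for a scalar $\alpha$. Since $y\perp v$, we get $\mathbb E_G\tilde u=-\alpha|y|^2/2$.

To bound $\alpha$, take traces in the identity $A-I=(I-S)+(I-S)^2A$. We have $\mathbb E\,\mathrm{tr}(I-S)=d/N$ and $\mathbb E\|I-S\|_F^2\lesssim d^2/N$. Also $\chi\|A\|_{\mathrm{op}}\lesssim1$, and Cauchy–Schwarz gives $|\mathbb E(1-\chi)\mathrm{tr}(I-S)|\lesssim de^{-cN/2}$. Thus $|\alpha|\lesssim d/N$.

Gaussian concentration now yields
$$w:=\log\mathbb E_Ge^{\tilde u}\le\frac{C(d|y|^2+\Lambda^2)}N\wedge\frac\Lambda{32}.$$
If $|\xi|^2\le10d$, then $w\le\lambda|y|^2$ with $\lambda=C_1d/N$. We take $C_0\ge4C_1$, so that $\lambda\le1/4$. If $|\xi|^2>10d$, then $w\le(C|\xi|^4/N)\wedge(|\xi|^2/16)$, and we use $e^w\le1+w_+e^{w_+}$. In both cases
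$$e^w\le e^{\lambda|y|^2}+F,\qquad F=\frac CN|\xi|^4e^{|\xi|^2/16}\mathbf 1_{|\xi|^2>10d}.$$
Here $\mathbb EF\lesssim N^{-1}e^{-10d/8}\,\mathbb Ee^{|\xi|^2/4}\lesssim1/N$, because $\mathbb Ee^{|\xi|^2/4}=2^{d/2}$.

Let $\Psi=\mathbb E\log\mathbb E[e^{|y|^2/4}\mid Z]$. We apply Jensen's inequality in $G$, and then $\log(x+x')\le\log x+x'$ for $x\ge1$ and $x'\ge0$:
$$\mathbb EK(\tilde u)\le\mathbb E\log\mathbb E[e^{\lambda|y|^2}\mid Z]+\mathbb EF+\tfrac12|\alpha|\,\mathbb E|y|^2\le(4\lambda+2|\alpha|)\Psi+\frac CN .$$
The second inequality is Jensen's inequality again.

**Step 4: The mechanism.** If $g=1$, then $y\mid Z\sim\mathcal N(0,Q_M)$, so $\Psi=t(\log2)/2$. For any mechanism,
$$\Psi\le\sum_mp_m\log\mathbb E\big[e^{|Q_m\xi|^2/4}\mid M=m\big]\le\sum_mp_m\log\frac{2^{|m|/2}}{p_m}\le t+\mathrm{Ent}(p).$$
Since $K(u)=K(\tilde u)$ on $\{r\le r_0\}$, this event contributes at most $C(d\tau+1)/N$ to $\mathbb E\Delta(\hat\theta_N)$.

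**Step 5: The event $\{r>r_0\}$.** Apply the true mechanism to both $\varphi_\theta$ and $\varphi_{\hat\theta_N}$. The chain rule gives
$$\Delta(\hat\theta_N)\le\mathrm{KL}\big(\mathcal N(0,I)\,\|\,\mathcal N(b,S)\big)\le(1+|b|^2)\,\mathrm{tr}A+\mathrm{tr}S .$$
Each $N/A_{jj}$ is chi-squared with $N-d$ degrees of freedom, and $b$ is independent of $S$. So the right-hand side has $L^2$ norm at most $Cd$. By Cauchy–Schwarz, this event contributes at most $Cde^{-cN/2}\lesssim d/N$. ∎

### B.2 The first records

**Lemma B.2.** $\Delta(\theta_0)\le\frac t2\log(\kappa^2d)+1+(\tau-t)$.

*Proof.* For given $z$, let $c_0(z)$ and $c_1(z)$ be the integrals of $g_m$ against $\varphi_{\theta_0}(x_{\mathrm{mis}})$ and $\varphi_\theta(x_{\mathrm{mis}}\mid x_{\mathrm{obs}})$, respectively. Then
$$\Delta(\theta_0)=\mathbb E\log\frac{\varphi_\theta(X_{\mathrm{mis}}\mid X_{\mathrm{obs}})}{\varphi_{\theta_0}(X_{\mathrm{mis}})}+\mathbb E\log\frac{c_0(Z)}{c_1(Z)} .$$
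Every Gaussian conditional covariance is at least $I/\kappa$, and $\mathbb E|X|^2\le2\kappa d$. So the first term is at most $\frac t2\log(\kappa^2d)+1$.

The second term vanishes if $g=1$. In general, $a_mg_m\le1$ gives $a_mc_0\le1$, while $a_mc_1=\mathbb P(M=m\mid X_{\mathrm{obs}(m)})=:\varpi_m$. The second term is thus at most $\sum_m\mathbb E[\varpi_m\log(1/\varpi_m)]$. By concavity, this is at most $\mathrm{Ent}(p)$. ∎

### B.3 Proof of Theorem 4.1 and Corollary 4.2

Fix $h\in\mathcal H$ and put $f_h=\mathbb E[h(X)\mid Z]$. Then $|f_h|\le B$ and $\mathcal E(f_h)\le\mathbb E(h-h^\star)^2(X)$. If $n<C_0d$, the theorem follows from $\mathcal E(\hat f)\le8B^2+2\mathcal E(f_h)$.

Otherwise, take the true $g$. Lemmas B.1 and B.2 give
$$\mathfrak K_n(q^{g,h})\lesssim d\,\Delta(\theta_0)+\sum_{C_0d\le N<n}\frac{d(1+\tau)}N\lesssim d(1+\tau)\log(n\kappa).$$
Pinsker's inequality gives $\mathbb E(\mathcal A^{g,h}(Z)-f_h)^2\le2B^2\,\mathbb E\Delta(\hat\theta_n)\lesssim B^2d(1+\tau)/n$. Theorem 3.1 concludes the proof.

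For the corollary, let $B=R(1+2\sqrt{\log n})$. Both $Y$ and $h^\star(X)$ are Gaussian with second moment at most $R^2$. Hence $\mathbb E(|Y|-B)_+^k\lesssim R^k/n^2$ for $k=1,2$, and likewise for $h^\star(X)$. We may assume $n\ge d$, since otherwise the bound is trivial.

Assumption 1 gives $|(\beta_0,\beta)|\le3R\kappa\sqrt d$. Take a net of this ball with mesh $R/\sqrt{3\kappa dn}$, and let $\mathcal H$ consist of the corresponding clipped affine functions. Then $\log|\mathcal H|\lesssim d\log(n\kappa)$. Since $1+\mathbb E|X|^2\le3\kappa d$, the approximation error is at most $CR^2/n$. ∎

### B.4 Proof of (3)

Again assume $n\ge d$. The density of each $X_j$ is at most $3\kappa$ times that of $\mathcal N(0,2\kappa)$. A $[0,1]$-valued class of pseudo-dimension $v$ has a $\delta$-net in $L^1(\mathcal N(0,2\kappa))$ of size at most $e(v+1)(2e/\delta)^v$ (Haussler, 1995).

Take $\delta=1/(3\kappa dn^2)$, and let $\mathcal G$ consist of the self-masking mechanisms built from this net. Then $\log|\mathcal G|\lesssim dv\log(n\kappa)$. Some mechanism in $\mathcal G$ produces, from the same $(X,Y)$, a pattern $M'$ with $\sum_j\mathbb P(M_j\ne M'_j)\le n^{-2}$. Corollary 4.2 gives (3) for the distribution of $(X,M',Y)$.

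It remains to transfer the bound. For $|f|\le B$, the quadratic risks under the two distributions differ by $O(B^2/n)$, by Cauchy–Schwarz. Clipping either Bayes predictor costs at most $\mathbb E(|Y|-B)_+^2$. So the two excess risks of $f$ also differ by $O(B^2/n)$. Finally, the two training samples coincide with probability at least $1-2/n$, and $\mathcal E(\hat f)\lesssim B^2$ always. ∎

## C Proof of Theorem 4.4

In all constructions $Y=U_0+\epsilon$, where $U_0$ is a coordinate of $X$ and both terms are standard Gaussian. Coordinates whose law is not specified are independent standard Gaussians. Coordinates that are not explicitly masked are observed.

### C.1 Preliminary lemma

Let $k=\lfloor t/6\rfloor$, $r=\lfloor d/4\rfloor$ and $\delta^2=\frac1{300}(1\wedge\frac{kr}n)$. Let $V\sim\mathcal N(0,I_r)$ be a block of always observed coordinates, and let $J$ be independent and uniform on $\{1,\dots,k\}$. For $\omega\in\{\pm\delta/\sqrt r\}^{k\times r}$, put $\vartheta_l(\omega)=\langle\omega_l,V\rangle$.

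**Lemma C.1.** *Suppose that laws $\mathbb P_\omega$ of a record, and a reference law $\mathbb P_0$, satisfy the following.*

*(a) $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\le2\delta^2$.*

*(b) There are events $E_\omega$, determined by $(V,J)$, with $\mathbb P(E_\omega^c\mid J)\le12\delta^2$ and such that every predictor $f$ satisfies*
$$\mathcal E_\omega(f)+\mathcal E_{\omega'}(f)\gtrsim\mathbb E\big[(\vartheta_J(\omega)-\vartheta_J(\omega'))^2\,\mathbf 1_{E_\omega\cap E_{\omega'}}\big].$$

*Then the minimax risk over this family is at least $c\delta^2$.*

*Proof.* The Varshamov–Gilbert lemma (Tsybakov, 2009) provides at least $2^{kr/8}$ parameters at mutual Hamming distance at least $kr/8$. Any two of them satisfy $\mathbb E(\vartheta_J(\omega)-\vartheta_J(\omega'))^2\ge\delta^2/2$.

Given $J$, this difference is a centered Gaussian. By Cauchy–Schwarz, the indicator removes at most a fraction $\sqrt{3\cdot24\delta^2}\le1/2$ of its second moment. Hence $\mathcal E_\omega(f)+\mathcal E_{\omega'}(f)\gtrsim\delta^2$.

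Estimate $\omega$ by a minimizer of $\mathcal E_\omega(\hat f)$ over these parameters. When this estimate is wrong, the excess risk is at least $c\delta^2$. By Fano's inequality, its average error probability is at least
$$1-\frac{2n\delta^2+\log2}{(kr/8)\log2}\ge\frac12,$$
because $kr\ge32$. ∎

The Gaussian vectors below have the form $(I+N)\xi$ with $\xi$ standard and $N^2=0$. Since $(I+N)^{-1}=I-N$, their covariance has its spectrum in $[(1+\|N\|_{\mathrm{op}})^{-2},(1+\|N\|_{\mathrm{op}})^2]$. The law $\mathbb P_0$ is given by $\omega=0$.

### C.2 Proof of the first statement

Add the coordinates $U_l=U_0+\vartheta_l(\omega)+G_l$ for $l\le k$, with independent standard Gaussians $G_l$. Then $\|N\|_{\mathrm{op}}\le\sqrt{2k}$, and $(1+\sqrt{2k})^2\le t\le\kappa$. Mask $U_0$ and all $U_l$ with $l\ne J$. This mechanism is MCAR, hence MAR. It reveals $J$, and $|M|=k$.

Even if $U_0$ is revealed, the divergence from $\mathbb P_0$ is only $\mathbb E\vartheta_J^2/2=\delta^2/2$. This gives (a).

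The Bayes predictor is $(U_J-\vartheta_J)/2$. Take $E_\omega=\{|\vartheta_J(\omega)|\le1\}$. On this event, the conditional density $\mathcal N(\vartheta_J,2)$ of $U_J$ is bounded below on $[0,1]$. Restricting both excess risks to $U_J\in[0,1]$ gives (b). ∎

### C.3 Proof of the second statement

**Step 1: Hiding a sum while showing pairs.** Let $A_1,A_2,A_3$ be i.i.d. $\mathcal N(\vartheta/\sqrt3,1)$, and put $U=(A_1+A_2+A_3)/\sqrt3$. Let $\varphi$ be the standard normal density. Draw $i\in\{1,2,3\}$ uniformly. With probability
$$\frac{\varphi(3)}{\varphi(A_i)}\,\mathbf 1\Big\{\max_{j\ne i}|A_j|\le1,\ |A_1+A_2+A_3|\le1\Big\},$$
mask only $A_i$. Otherwise mask all three. The displayed quantity is at most one, because the indicator forces $|A_i|\le3$. We call this rule the *filter*.

When $\vartheta=0$, the law of $U$ given the output of the filter is symmetric. Indeed, it is uniform on a centered interval if a pair is shown, and the probability of masking everything is invariant under $A\mapsto-A$.

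The likelihood ratio of the output is therefore $e^{-\vartheta^2/2}\,\mathbb E_0[\cosh(\vartheta U)\mid\text{output}]$. Its second moment under $\vartheta=0$ is at most $e^{-\vartheta^2}\mathbb E_0\cosh^2(\vartheta U)=\cosh(\vartheta^2)$. So
$$\mathrm{KL}(\text{output under }\vartheta\,\|\,\text{output under }0)\le\log\cosh(\vartheta^2)\le\vartheta^4/2. \tag{5}$$

**Step 2: The model.** The vector $X$ contains $V$, $U_0$, $k$ *address* coordinates, one *flag* coordinate and $k$ triples as above. Given $V$, the triples are independent, with parameters $\vartheta_l(\omega)$ and normalized sums $U_l$. These coordinates fit, since $r+4k+2\le d$.

The condition $n\ge dt^2$ gives $k\delta^2\le1$. Hence $\|N\|_{\mathrm{op}}\le1$ for the vector $(X,Y)$, whose spectrum therefore lies in $[1/4,4]$.

The mechanism tosses a fair coin.

- On tails, it applies the filter independently to every triple.
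- On heads, it masks $U_0$, triple $J$ and address $J$, and filters the other triples. It masks the flag with probability $e^{-(U_0-U_J)^2/2}$.

This rule does not depend on $\omega$ or $n$, and we take it as $g$. It masks at most $3k+3\le t$ entries.

When $|\vartheta_l|\le1$, the filter shows any prescribed pair of triple $l$ with probability at least $c$. Any two triples both satisfy this condition with probability at least $1/2$. Considering tails alone, we see that every pair of coordinates is observed with probability at least a universal $\rho_0$.

**Step 3: Conditions (a) and (b).** Reveal in addition $U_0$, and $U_J$ on heads. By (5), the divergence from $\mathbb P_0$ is at most $\delta^2/2+3k\delta^4/2\le2\delta^2$. This gives (a).

The pattern reveals the coin, and on heads it reveals $J$. Consider the event that the coin shows heads and the flag is masked. Given $(V,J)$, it has probability $e^{-\vartheta_J^2/6}/(2\sqrt3)$. On this event, the conditional density of $(U_0,U_J)$ is proportional to
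$$\varphi(u_0)\,\varphi(u-\vartheta_J)\,e^{-(u_0-u)^2/2},$$
so that $f^\star=\vartheta_J/3$.

Take $E_\omega=\{\sum_l\vartheta_l(\omega)^4\le1/4\}$. By Markov's inequality, it fails with probability at most $12k\delta^4\le12\delta^2$. On $E_\omega\cap E_{\omega'}$, the event above has probability at least $c$ under both parameters. Moreover, by (5) and Pinsker's inequality, the two conditional laws of the other filter outputs are within $1/2$ in total variation. Restricting both excess risks to the common part of these laws gives (b). ∎

### C.4 Proof of the third statement

Let $X\sim\mathcal N(0,I)$ and $s\in\{\pm1\}^D$. Draw $J\in\{0,\dots,D\}$ independently, with $\mathbb P(J=j)=1/(2n)$ for $j\ge1$.

If $J=0$, which has probability at least $1/2$, show the complete record. Otherwise mask $U_0$, encode $J$ in the mask of $\lfloor t\rfloor-2$ address coordinates, and mask a flag coordinate if and only if $s_JU_0>0$. The law of $J$ goes into the factor $a$, and the rule for the flag defines $g^s$. Let $\mathcal G=\{g^s:s\in\{\pm1\}^D\}$.

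The law of $Z$ does not depend on $s$. For $J\ge1$ we have $f^\star=\pm s_J\sqrt{2/\pi}$, with the sign given by the flag. Draw $s$ uniformly. A given address $j\ge1$ is absent from the training sample with probability at least $1/2$, and $s_j$ is then uniform given that sample. The average excess risk is therefore at least $\frac D{2n}\cdot\frac12\cdot\frac2\pi$. ∎

## D Proofs for Section 4.4

Here $\theta=(\bar\mu,\bar\Sigma)$ is the parameter of $(X,Y)\in\mathbb R^{d+1}$, and $O=(Z,Y)$. Define $\xi$, $Q=Q_M$, $y$ and $v$ as in Appendix B.1, but for the vector $(X,Y)$. Put $P=I-Q$ and $W=\xi\xi^\top-I$. Under MAR, $y\mid O\sim\mathcal N(0,Q)$.

Perturb the mean by $\bar\Sigma^{1/2}u$ and the covariance by $\bar\Sigma^{1/2}H\bar\Sigma^{1/2}$. The complete-data score is $s=\langle u,\xi\rangle+\frac12\langle H,W\rangle$. The information in $O$ is
$$\mathcal I(u,H)=\mathbb E\big(\mathbb E[s\mid O]\big)^2=\mathbb Es^2-\mathbb E\,\mathrm{Var}(s\mid O).$$

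### D.1 Proof of Proposition 4.6

For $u=0$,
$$\mathbb Es^2=\tfrac12\|H\|_F^2=\tfrac12\|PHP\|_F^2+\|QHP\|_F^2+\tfrac12\|QHQ\|_F^2,$$
$$\mathrm{Var}(s\mid O)=|QHv|^2+\tfrac12\|QHQ\|_F^2 .$$
MAR gives $\mathbb E[W\mid O]=vv^\top-P$. Since $Q$ is a function of $O$, it follows that
$$\mathbb E|QHv|^2=\mathbb E\|QHP\|_F^2+\mathbb E\,\mathrm{tr}(HQHW).$$
Therefore
$$\mathcal I(H)=\tfrac12\mathbb E\|PHP\|_F^2-\langle H,\mathcal BH\rangle,\qquad \mathcal BH=\mathbb E[QHW]. \tag{6}$$
Under MCAR we have $\mathcal B=0$, so the first term is $\mathcal I_{\mathrm{MCAR}}(H)$.

Every fixed matrix $G$ satisfies $\mathbb E\langle G,W\rangle^2\le2\|G\|_F^2$. By duality, $\|\mathbb E[\zeta W]\|_F^2\le2\mathbb E\zeta^2$ for every real random variable $\zeta$. The entries of the operator $\mathcal B$ are the numbers $\mathbb E[Q_{ij}W_{kl}]$. Its Hilbert–Schmidt norm thus satisfies
$$\|\mathcal B\|_{\mathrm{HS}}^2=\sum_{i,j}\|\mathbb E[Q_{ij}W]\|_F^2\le2\,\mathbb E\|Q\|_F^2=2t .$$
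Restricting the quadratic form to symmetric matrices does not increase this norm. ∎

### D.2 Proof of Theorem 4.5

Let $\Theta$ be the compact convex set of parameters with $\max_j|\bar\mu_j|\le2\kappa$ and spectrum in $[1/(2\kappa),2\kappa]$. The true parameters stay at a fixed positive distance from its boundary.

Let $\ell_{\theta'}(O)$ be the Gaussian log-density of $(X_{\mathrm{obs}},Y)$ under $\theta'$, and let $\hat\theta$ maximize $\sum_i\ell_{\theta'}(O_i)$ over $\Theta$. We predict with $f_{\hat\theta}$, where $f_{\theta'}$ is the Gaussian conditional mean of $Y$ given the observed covariates. Under MAR, $f_\theta=f^\star$.

Let $\dot f$ be the derivative of $f_{\theta'}$ at $\theta$ in the direction $(u,H)$, and put $\mathcal L(u,H)=\mathbb E\dot f(Z)^2$. In Steps 1 and 2, constants may depend on $(d,\kappa,\rho)$, but not on the true parameter or on the mechanism.

**Step 1: Uniform identifiability.** Keeping the mechanism and changing $\theta$ to $\theta'$ gives a law of $O$ with likelihood ratio $e^{\ell_{\theta'}-\ell_\theta}$. Relative entropy dominates the squared Hellinger distance, so
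$$\mathbb E[\ell_\theta-\ell_{\theta'}]\ge\mathbb E\big(1-e^{(\ell_{\theta'}-\ell_\theta)/2}\big)^2 .$$
The largest entry of $\theta'-\theta$ involves at most two variables. Some pattern $m$ with $p_m\ge\rho2^{-d}$ shows both of them. For this pattern, $\ell_{\theta'}-\ell_\theta$ is a polynomial $\psi$ of degree at most two.

The nonconstant coefficients of $\psi$ are the differences between the natural parameters of the two marginals. On the compact set under consideration, moment parameters are Lipschitz functions of natural ones. So the coefficient vector of $\psi$ has norm at least $c|\theta'-\theta|$.

A nonzero polynomial vanishes with Gaussian probability zero. By compactness of $\Theta$ and of the unit sphere of coefficients, there is therefore $c'>0$ such that
$$\mathbb P\big(|\psi|\le c'|\theta'-\theta|\big)\le\rho2^{-d-1}\qquad\text{for }\theta'\ne\theta.$$
The event $\{M=m,\ |\psi|>c'|\theta'-\theta|\}$ thus has probability at least $\rho2^{-d-1}$. As $\Theta$ is bounded,
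$$\mathbb E[\ell_\theta-\ell_{\theta'}]\ge c\,|\theta'-\theta|^2\qquad\text{for all }\theta'\in\Theta. \tag{7}$$
The Hessian of the left-hand side at $\theta$ is $\mathcal I$, so $\mathcal I$ is uniformly positive definite.

**Step 2: Uniform expansion.** Write $\ell_{\theta'}(O)=\langle\eta(\theta'),T(O)\rangle$. Here $T$ lists the monomials of degree at most two in the observed variables, multiplied by the indicators $\mathbf 1_{M=m}$. The map $\eta$ is smooth near $\Theta$, and the moments of $T$ are bounded uniformly over the class.

Put $\zeta=\frac1n\sum_iT(O_i)-\mathbb ET$, so that $\mathbb E|\zeta|^4=O(n^{-2})$. By (7) and the definition of $\hat\theta$,
$$c\,|\hat\theta-\theta|^2\le\langle\eta(\hat\theta)-\eta(\theta),\zeta\rangle .$$
Hence $|\hat\theta-\theta|=O(|\zeta|)$. For small $|\zeta|$, the maximizer is interior, and expanding the likelihood equation gives
$$\hat\theta-\theta=\mathcal I^{-1}\nabla\eta(\theta)^\top\zeta+O(|\zeta|^2).$$
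For $|\zeta|\ge c$, this relation holds trivially.

The vector $\nabla\eta(\theta)^\top\zeta$ is centered with covariance $\mathcal I/n$. On each pattern, $f_{\theta'}$ is affine with coefficients that are smooth in $\theta'$, so $\mathcal E(f_{\theta'})=\mathcal L(\theta'-\theta)+O(|\theta'-\theta|^3)$. Therefore, uniformly over the class,
$$n\,\mathbb E\,\mathcal E(f_{\hat\theta})=\mathrm{tr}(\mathcal I^{-1}\mathcal L)+O(n^{-1/2}). \tag{8}$$
This trace does not depend on the choice of linear coordinates. From now on, constants are universal.

**Step 3: Two bounds on the loss.** Differentiating the conditional mean gives
$$\dot f=\mathbb E[(Y-f^\star)s\mid Z]=\mathbb E\big[(Y-f^\star)\,\mathbb E[s\mid O]\bigm|Z\big].$$
Under MAR, $\mathrm{Var}(Y\mid Z)$ is a Gaussian conditional variance, so it is at most $2$. Cauchy–Schwarz then gives $\mathcal L\le2\,\mathcal I$.

Now let $u=0$, and put $v'=\mathbb E[\xi\mid Z]$. Given $Z$, the vector $\xi-v'$ is a standard Gaussian on a subspace. We have $Y-f^\star=\langle b_M,\xi-v'\rangle$ for a vector $b_M$ of that subspace with $|b_M|^2\le2$. Hence $\dot f=b_M^\top Hv'$. The trace of $\mathcal L$ on $\{u=0\}$, relative to $\|\cdot\|_F^2$, is thus at most
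$$\mathbb E\big[|b_M|^2|v'|^2\big]\le2(d+1).$$

**Step 4: Few directions are weakly identified.** Put $\Delta=\bar\Sigma^{1/2}H\bar\Sigma^{1/2}$, and let $S$ index the observed variables, including $Y$. Then
$$\|PHP\|_F=\|\bar\Sigma_{SS}^{-1/2}\Delta_{SS}\bar\Sigma_{SS}^{-1/2}\|_F\ge\|\Delta_{SS}\|_F/\kappa .$$
Moreover, $\mathbb E\|\Delta_{SS}\|_F^2\ge\rho\|\Delta\|_F^2\ge\rho\|H\|_F^2/\kappa^2$. So $\mathcal I_{\mathrm{MCAR}}(H)\ge\lambda\|H\|_F^2$, with $\lambda=\rho/(2\kappa^4)$.

By Proposition 4.6, at most $8t/\lambda^2$ eigenvalues of $\mathcal I_{\mathrm{MCAR}}-\mathcal I$ exceed $\lambda/2$. Hence there is a subspace $E\subset\{u=0\}$ on which $\mathcal I\ge\frac\lambda2\|\cdot\|_F^2$, and whose codimension in the whole parameter space is at most $d+1+8t/\lambda^2$.

The trace $\mathrm{tr}(\mathcal I^{-1}\mathcal L)$ is the sum of $\mathcal L$ over any $\mathcal I$-orthonormal basis. Choose such a basis of $E$ and extend it to the whole space. By Step 3, the vectors in $E$ contribute at most $4(d+1)/\lambda$ in total, and each remaining vector contributes at most $2$. Since $t\le d$,
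$$\mathrm{tr}(\mathcal I^{-1}\mathcal L)\le\frac{4(d+1)}\lambda+2(d+1)+\frac{16\,t}{\lambda^2}\lesssim\frac{\kappa^8}{\rho^2}\,d .$$
Together with (8), this proves the theorem. ∎
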